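# Tight Memory Bounds for Almost-Sure Reachability in Multi-Environment MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-environment MDP (MEMDP) consists of $k$ MDPs on a common set of $n$ states. A policy wins if it reaches a target almost surely in each of them. Van der Vegt, Jansen and Junges showed that winning may take $2^{k/2}$ memory states. The known upper bounds are $2^k$ for randomized policies and $nk2^k$ for deterministic ones. We determine the worst case for finite-state controllers whose memory update reads the last transition.

For deterministic controllers it is $\Theta(\sqrt{k}\,2^k)$. We construct a MEMDP with $O(k^2)$ states that requires $\lceil k/2\rceil\binom{k}{\lfloor k/2\rfloor}$ memory states. No MEMDP requires more than $2+o(1)$ times this number, or more than $1+o(1)$ times this number if $n=2^{o(k)}$. Both upper bounds extend to Rabin objectives. For controllers that may randomize their actions and their updates, the worst case is $\Theta(2^k/\sqrt{k})$, where the upper bound assumes that $\log n$ is bounded by a fixed polynomial in $k$.

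## 1 Introduction

In a Markov decision process (MDP), a controller picks actions and chance picks their outcomes. If the dynamics are only known to be one of $k$ candidates, the model becomes a multi-environment MDP (MEMDP) [2]. The controller sees the states but is not told which candidate, or *environment*, generates them. A policy is *winning* if it reaches a target with probability one whatever the environment is.

Van der Vegt, Jansen and Junges [1] proved that deciding the existence of a winning policy is PSPACE-complete. Their policies track the *belief*, the set of environments consistent with the history, and thus have up to $2^k$ memory states. They also gave MEMDPs that need $2^{k/2}$ memory states. To save space, their algorithm stores only the antichain of maximal winning beliefs of each state. This leaves open the base of the exponential, and also whether policies admit a similar compression. We study the following question:

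> *How much memory can a winning policy need in a MEMDP with $k$ environments?*

The answer is governed by two numbers that lie on either side of $2^k$:
$$W_k=\binom{k}{\lfloor k/2\rfloor}\sim\sqrt{\frac{2}{\pi k}}\;2^k,\qquad D_k=\lceil k/2\rceil\,W_k=k\,W_{k-1}\sim\sqrt{\frac{k}{2\pi}}\;2^k .$$

*Our approach.* For the lower bound, chance narrows the belief down to an arbitrary half of the environments. The controller must then recite this half again and again while trying each of its members. A deterministic controller has to store both the half and the member it is trying.

Most of the work goes into showing that this example is essentially the worst one. By Sperner's theorem, a state has at most $W_k$ maximal winning beliefs. A controller that always enlarges its belief to a maximal one stays in the winning region, but it forgets what it learns and may cycle forever. We repair it by adding smaller beliefs, and we do so only inside components in which the controller is stuck. If the additions are chosen carefully, then, apart from a controlled number of exceptions, few of them lie below any one maximal belief. A family with this property is not much larger than the largest antichain.

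**Related work.** Three lines of work are relevant.

*MEMDPs.* Raskin and Sankur [2] introduced the model and studied two environments. The best earlier lower bound that we know for our question is the bound $2^{k/2}$ of [1, Thm. 4], whose witness has $O(k)$ states. Suilen, van der Vegt and Junges [3] showed that randomized belief-based policies also suffice for Rabin objectives. Chatterjee, Doyen, Raskin and Sankur [4] obtained deterministic policies with $nk2^k$ memory states for parity objectives. Their policies serve the environments in turn, an idea that we reuse in Lemma 2.

*Memory in games.* Fijalkow and Horn [5] proved that the opponent in a generalized reachability game with $k$ targets needs exactly $W_k$ memory states in the worst case. Their upper bound stores maximal sets, and their lower bound makes one player repeat a set chosen by the other. The first two parts of our witness and Remark 1 transfer these ideas to MEMDPs. Their opponent only has to avoid an event, so the problem of making progress does not arise there. For games with imperfect information, Berwanger et al. [6] showed that the antichain of winning sets does not by itself yield a strategy. Chatterjee and Doyen [7] showed that deterministic strategies may need more than the belief.

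*Set systems and graphs.* Lemma 7 is a variant of the bounds for fork-free families [8], and we prove it by Lubell's chain argument [9]. Growing bottom components resembles Edmonds' branching algorithm [10]. Our leader rule uses the familiar union-by-size argument.

**Contributions.** We prove the following bounds for controllers whose update reads the last transition. The lower bounds hold with $n=O(k^2)$.

| Controllers | Earlier bounds | Lower bound | Upper bound | Assumption for the upper bound |
|---|---|---|---|---|
| deterministic | $2^{k/2}$ to $nk2^k$ | $D_k$ | $(2+o(1))D_k$ | none |
| deterministic | $2^{k/2}$ to $nk2^k$ | $D_k$ | $(1+o(1))D_k$ | $\log n=o(k)$ |
| randomized actions and updates | $2^{k/2}$ to $2^k$ | $W_k$ | $(g+o(1))W_k$ | $\log n=o(k^{g-1})$ for a fixed integer $g\ge2$ |

The deterministic bounds also hold for parity and Rabin objectives. The deterministic controllers of [1] read only the new state when they update. For them we show that the worst case is $\Theta(n\sqrt{k}\,2^k)$, once $n$ exceeds a constant multiple of $k^2$. Proofs not given in the main text are in the appendices.

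## 2 Problem Statement

We write $[k]=\{1,\dots,k\}$, and $\mathit{Dist}(X)$ for the set of distributions on $X$. Logarithms are binary. We use Sperner's theorem [11]: a family of pairwise incomparable subsets of an $N$-element set has at most $W_N$ members.

**Definition 1 (MEMDP).** A MEMDP is a tuple $\langle S,A,s_\iota,\{p_i\}_{i\in[k]}\rangle$ with a set $S$ of $n$ states, a finite set $A$ of actions, an initial state $s_\iota$, and a transition function $p_i\colon S\times A\to\mathit{Dist}(S)$ for each of $k\ge 2$ environments.

An initial distribution can be modelled with one extra state. A *policy* maps finite paths to distributions over actions. Given a set $T\subseteq S$ of targets, a policy is *winning* if it reaches $T$ from $s_\iota$ with probability one in every environment. A MEMDP is *winning* if it has such a policy. Without loss of generality, targets are absorbing.

The *belief* starts as $[k]$. After a transition $(s,a,s')$, a belief $J$ becomes
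$$\mathsf{Up}(J,s,a,s')=\{j\in J\mid p_j(s,a)(s')>0\}.$$

**Definition 2 (FSC).** A finite-state controller (FSC) has a finite set $Q$ of memory states, an initial memory state, an action function $\alpha\colon Q\times S\to\mathit{Dist}(A)$, and an update function $\delta\colon Q\times S\times A\times S\to\mathit{Dist}(Q)$. In state $s$ with memory $q$, it draws an action $a$ from $\alpha(q,s)$, observes the next state $s'$, and draws the next memory state from $\delta(q,s,a,s')$. Its *size* is $|Q|$. It is *deterministic* if all these distributions are Dirac.

The update reads the same data as $\mathsf{Up}$, so tracking the belief costs at most $2^k$ memory states. Section 6.2 treats updates that read only $s'$.

> The **Memory Problem** asks for the least size that suffices for a winning FSC, or for a winning deterministic FSC, in every winning MEMDP with $k$ environments and at most $n$ states.

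## 3 A Lower Bound

**Theorem 1.** *For every $k\ge2$ there is a winning MEMDP with $k$ environments, $O(k^2)$ states and $k+3$ actions in which every winning FSC has size at least $W_k$, and every winning deterministic FSC has size at least $D_k$.*

Let $\ell=\lceil k/2\rceil$. The witness has an absorbing target $\top$, an absorbing sink $\bot$, a state $h$, and states $d_{j,r}$ and $c_{j,r}$ for $0\le r\le j\le k$. It starts in $d_{0,0}$. The actions are $\mathsf{go}$, $\mathsf{keep}$, $\mathsf{drop}$ and $\mathsf{try}_1,\dots,\mathsf{try}_k$. The transitions come in three parts, in which $i$ and $j$ range over $[k]$. Outside $\top$, every action not listed leads to $\bot$.

1. *Deal.* In environment $j$, action $\mathsf{go}$ leads from $d_{j-1,r}$ to $d_{j,r+1}$. In the other environments it leads to $d_{j,r+1}$ or $d_{j,r}$, each with probability $\frac12$. From $d_{k,r}$, it leads to $c_{0,0}$ if $r=\ell$ and to $\top$ otherwise.
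2. *Check.* In $c_{j-1,r}$ the controller keeps or drops the index $j$. Action $\mathsf{keep}$ leads to $c_{j,r+1}$. Action $\mathsf{drop}$ leads to $\bot$ in environment $j$ and to $c_{j,r}$ in the others. From $c_{k,\ell}$, action $\mathsf{go}$ leads to $h$.
3. *Try.* In environment $i$, action $\mathsf{try}_i$ leads from $h$ to $\top$ or $c_{0,0}$, each with probability $\frac12$. In the other environments it leads to $c_{0,0}$.

For every $\ell$-element set $J\subseteq[k]$, the deal has one path to $c_{0,0}$ with belief $J$. After this path, the only way to pass the check without risk is to keep exactly $J$. A failed try reveals nothing, so the belief remains $J$. A randomized controller can try a random member of $J$, whereas a deterministic one needs a separate memory state for each member. Appendix A gives the proof.

## 4 A Reduction to Complete Sets of Beliefs

We now fix a winning MEMDP and reduce the construction of small controllers to a problem about graphs.

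### 4.1 Winning Pairs and Tracks

A *pair* $\langle s,J\rangle$ consists of a state and a nonempty belief. Its *size* is $|J|$. We write $\langle s,J\rangle\le\langle s,J'\rangle$ if $J\subseteq J'$. Pairs with different states are incomparable.

A pair $\langle s,J\rangle$ is *winning* if a single policy wins from $s$ in all environments of $J$. We then also call $J$ a *winning belief at $s$*. An action $a$ is *safe* at $\langle s,J\rangle$ if $\langle s',\mathsf{Up}(J,s,a,s')\rangle$ is winning for every $s'$ for which this belief is nonempty.

For an environment $i$, let $V_i$ be the set of winning pairs whose belief contains $i$, and let $M_i$ be the set of maximal elements of $V_i$. For a set $F$ of pairs, let $F(s)=\{J\mid\langle s,J\rangle\in F\}$. All members of the antichain $M_i(s)$ contain $i$, so
$$|M_i(s)|\le W_{k-1}.\tag{1}$$

**Definition 3 (Track).** An *$i$-step* from $\langle s,J\rangle\in V_i$ consists of a safe action $a$ and a state $s'$ with $p_i(s,a)(s')>0$. Its *result* is $\langle s',\mathsf{Up}(J,s,a,s')\rangle\in V_i$. An *$i$-track* is a finite sequence in $V_i$ in which each pair after the first is the result of an $i$-step from its predecessor.

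We omit $i$ when it is clear.

**Lemma 1.** *For every environment $i$:*

1. *Every pair of $V_i$ has a step.*
2. *The beliefs on a track form a weakly decreasing chain.*
3. *If $u\le v$ in $V_i$, then every step from $v$ is a step from $u$, and its result from $u$ is below its result from $v$.*
4. *From every pair of $V_i$, some track leads to a pair whose state is a target.*

For each $v\in V_i$ we fix a track $\tau_v$ from $v$ as in item 4.

*Example 1.* Maximal pairs alone do not give a winning controller. Take two environments and an initial state $s$. In environment $i$, the action $\mathsf{ask}$ leads to a state $s_i$, and both $s_1$ and $s_2$ always return to $s$. The action $\mathsf{guess}_i$ leads from $s$ to the target in environment $i$ and to a sink in the other environment. The only maximal winning belief at $s$ is $\{1,2\}$, where only $\mathsf{ask}$ is safe. A controller that always enlarges its belief therefore asks forever. ∎

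### 4.2 Controllers from Complete Sets

**Definition 4 (Complete set).** For $M_i\subseteq F\subseteq V_i$, the graph $G_i[F]$ has vertex set $F$. It has an edge $u\to v$ if the result of some $i$-step from $u$ is $\le v$. The set $F$ is *complete for $i$* if from every vertex one can reach a vertex $v$ such that all pairs of $\tau_v$ belong to $F$.

An edge thus takes a step and may then forget information. A track contained in $F$ is a path of $G_i[F]$. Hence, in a complete set, every vertex has a path to a target.

**Lemma 2.** *If $F_i$ is complete for $i$ for every $i\in[k]$, then there is a winning deterministic FSC of size $\max_s\sum_i|F_i(s)|$.*

**Lemma 3.** *Under the same assumption, there is a winning FSC of size $\max_s\left|\bigcup_iF_i(s)\right|$.*

The first controller pursues the environments in turn and stores which one it is pursuing. The second performs a random walk on $\bigcup_iF_i$. Appendix B proves Lemmas 1 to 3.

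## 5 Upper Bounds

**Theorem 2.** *Every winning MEMDP with $k$ environments and $n$ states has winning deterministic FSCs of size at most*
$$\text{(a)}\quad\Big(2+O\Big(\frac1k\Big)\Big)D_k\qquad\text{and}\qquad\text{(b)}\quad\Big(1+O\Big(\frac{\log(nk)}{k}\Big)\Big)D_k .$$
*The implied constants are absolute.*

**Theorem 3.** *Fix an integer $g\ge2$. If $k\to\infty$ and $\log n=o(k^{g-1})$, then every winning MEMDP with $k$ environments and $n$ states has a winning FSC, with randomized actions and updates, of size at most $(g+o(1))W_k$.*

Both theorems follow from Lemmas 5 to 7 below. In Sections 5.1 and 5.2 we fix an environment $i$ and drop it from the notation.

### 5.1 Adding Beliefs Inside Traps

We start from $F=M$ and add one pair at a time. A *trap* is a bottom strongly connected component (SCC) of $G[F]$ that contains no $v$ with $\tau_v\subseteq F$. If there is no trap, then $F$ is complete.

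An *extension in a trap $C$* takes a track that starts in $C$ and is not contained in $F$, and adds the first missing pair of this track to $F$. Since $V$ is finite, only finitely many extensions are possible.

**Lemma 4.** *Along any sequence of extensions from $F=M$, the following hold.*

1. *If $x$ is added in the trap $C$, then all pairs of $M$ above $x$ lie in $C$. Afterwards, $x$ and $C$ lie in one SCC.*
2. *Every pair of $F$ lies in the same SCC as all pairs of $M$ above it.*

*Proof.* The part of the track before $x$ is a path of $G[F]$ that starts in the bottom component $C$, so it stays in $C$. Its last pair $u$ has an edge to every maximal pair above $x$. These pairs therefore lie in $C$.

Let $m$ be one of them. It has a step, and the result of that step is below some $m'\in M$. Then $m\to m'$, so $m'\in C$. By Lemma 1(3), adding $x$ creates the edges $u\to x\to m'$. This proves item 1. Item 2 is trivial for $F=M$. It follows by induction from item 1, since edges are never removed. ∎

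An extension merges $x$, $C$ and possibly further SCCs, and leaves the other SCCs unchanged. In particular, if two SCCs from different times intersect, then the earlier one is contained in the later one.

### 5.2 Two Rules for Choosing the Track

A family $\mathcal X$ of winning beliefs at $s$ is *$t$-thin* if every winning belief at $s$ has at most $t$ subsets of any one size in $\mathcal X$. We give two rules that make $F(s)$ thin up to exceptions. The first has very few exceptions. The second has no dependence on $n$.

**The leader rule.** The *weight* of an SCC is the number of pairs of $M$ in it. Every initial SCC picks one of its members as its *leader*. In a trap with leader $\lambda$, we extend along $\tau_\lambda$. The merged SCC inherits the leader of a heaviest old SCC that it contains.

**Lemma 5.** *The leader rule yields a complete set $F$ such that, for every state $s$, we have $F(s)=\mathcal X\cup\mathcal E$, where $\mathcal X$ is $(1+\log(nk^3))$-thin and $|\mathcal E|\le W_{k-1}/k^2$.*

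Each leader contributes one chain of beliefs, and the weight of an SCC at least doubles whenever its leader changes.

**The plan rule.** The *rank* of a trap is the least size of a pair in it. Suppose that a trap $C$ of rank $r$ contains pairs $u$ and $u'$ of size $r$ with different beliefs. Take a path $u=u_0\to\dots\to u_l=u'$ in $C$, and repeat its steps from $u$ without forgetting. By Lemma 1(3), this gives a track $u=v_0,\dots,v_l$ with $v_j\le u_j$ for all $j$. The belief of $v_l$ is contained in the beliefs of both $u$ and $u'$, so its size is less than $r$. We call such a track a *plan of rank $r$*.

The rule remembers every plan that it creates. In a trap $C$ of rank $r$, it proceeds as follows.

- (a) If all pairs of size $r$ in $C$ have the same belief, pick one such pair $u$ and extend along $\tau_u$.
- (b) Otherwise, extend along the *oldest* created plan of rank $r$ that starts in $C$. If there is none, first create one in $C$.

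The extension in (b) is possible. Indeed, a plan contained in $F$ would be a path inside $C$ that ends in a pair of size less than $r$.

**Lemma 6.** *The plan rule yields a complete set $F$ such that, for every state $s$, we have $F(s)=\mathcal X\cup\mathcal E$, where $\mathcal X$ is $2$-thin and $|\mathcal E|\le W_{k-1}$.*

Here each exception at $s$ is charged to a different merger of maximal pairs with state $s$. Appendix C proves Lemmas 5 and 6.

### 5.3 Counting Thin Families

**Lemma 7.** *For every integer $g\ge1$ there is a constant $\kappa_g$ with the following property. Let $1\le t\le N^g/\kappa_g$, and let $\mathcal X$ be a family of subsets of $[N]$. If every member of $\mathcal X$ has at most $t$ subsets of any one size in $\mathcal X$, then*
$$|\mathcal X|\le\big(g+\kappa_g\,t/N^g\big)\,W_N .$$

The proof is in Appendix D.

*Proof of Theorem 2.* For each $i$, let $F_i$ be given by Lemma 6. Delete $i$ from all sets in the thin part of $F_i(s)$, and apply Lemma 7 with $N=k-1$, $g=1$ and $t=2$. This gives
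$$|F_i(s)|\le(2+O(1/k))\,W_{k-1}.$$
For the finitely many $k$ to which Lemma 7 does not apply, the bound $|F_i(s)|\le2^{k-1}$ suffices. Lemma 2 and the identity $kW_{k-1}=D_k$ give (a).

For (b), let $t=1+\log(nk^3)$. If $t>(k-1)/\kappa_1$, then (b) follows from (a). Otherwise we use Lemma 5 in place of Lemma 6. We obtain $|F_i(s)|\le(1+O(t/k))W_{k-1}$ and conclude as before. ∎

*Proof of Theorem 3.* Let $t=1+\log(nk^3)$, and let $F_i(s)=\mathcal X_i\cup\mathcal E_i$ be given by Lemma 5. The family $\bigcup_i\mathcal X_i$ is $kt$-thin, and $kt=o(k^g)$. By Lemma 7 with $N=k$, it has at most $(g+o(1))W_k$ members. The families $\mathcal E_i$ add at most $W_{k-1}/k$ sets in total. Now apply Lemma 3. ∎

*Remark 1.* Suppose that in every environment the only cycles are the self-loops of absorbing states. For such *acyclic* MEMDPs, the worst case is exactly $W_k$, with or without randomization, by the argument of [5]. For the upper bound, store a maximal winning pair, play any safe action, and enlarge the updated belief to a maximal one. The run ends in a state that is absorbing and winning in the true environment, and hence is a target. For the lower bound, replace $h$ by $\top$ in the witness of Theorem 1.

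## 6 Extensions

### 6.1 Rabin Objectives

A *Rabin objective* is a finite list of tuples $(E,R)$ of subsets of $S$. A set of states is *accepting* if, for some tuple, it is contained in $E$ and meets $R$. A policy is winning if, in every environment, the set of states visited infinitely often is almost surely accepting. Parity objectives are a special case, and so is reachability of absorbing targets. Theorem 1 therefore applies to both classes.

**Theorem 4.** *Both bounds of Theorem 2 hold for almost-sure Rabin objectives.*

Lemmas 4 to 6 do not depend on where the tracks $\tau_v$ end. We may thus let them tour an accepting end component. Appendix E gives the details.

### 6.2 Updates That Read Only the New State

Call a deterministic FSC *state-reading* if $\delta(q,s,a,s')$ depends only on $q$ and $s'$. These are the controllers of [1].

**Theorem 5.** *There is a constant $c$ such that the following holds for $k\ge4$ and $n\ge ck^2$. Among winning MEMDPs with $k$ environments and at most $n$ states, the worst-case size of a smallest winning state-reading FSC is $\Theta(n\sqrt{k}\,2^k)$.*

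The factor $n$ is the cost of remembering the previous state. Appendix F shows that it is unavoidable.

## 7 Conclusion

The lower bound $2^{k/2}$ of [1] can be raised to $D_k\sim\sqrt{k/(2\pi)}\,2^k$. For deterministic controllers that read transitions, this is optimal within a factor $2+o(1)$, and asymptotically exact when $n=2^{o(k)}$. When $\log n$ is polynomial in $k$, randomizing actions and updates lowers the worst case by a factor $\Theta(k)$, to well below the number of beliefs.

We have not determined the leading constant for randomized controllers, nor the one for deterministic controllers with unrestricted $n$. It also remains open whether $O(W_k)$ memory states suffice for randomized controllers when $n$ is unrestricted, or when only the actions may be randomized.

## References

1. M. van der Vegt, N. Jansen, S. Junges. Robust almost-sure reachability in multi-environment MDPs. TACAS 2023. arXiv:2301.11296.
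2. J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. FSTTCS 2014. arXiv:1405.4733.
3. M. Suilen, M. van der Vegt, S. Junges. A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs. CONCUR 2024. arXiv:2407.07006.
4. K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. ICALP 2025. arXiv:2504.15960.
5. N. Fijalkow, F. Horn. The surprising complexity of generalized reachability games. arXiv:1010.2420.
6. D. Berwanger, K. Chatterjee, M. De Wulf, L. Doyen, T. A. Henzinger. Strategy construction for parity games with imperfect information. Information and Computation 208, 2010.
7. K. Chatterjee, L. Doyen. Partial-observation stochastic games: how to win when belief fails. ACM Transactions on Computational Logic 15, 2014. arXiv:1107.2141.
8. A. De Bonis, G. O. H. Katona. Largest families without an $r$-fork. Order 24, 2007.
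9. D. Lubell. A short proof of Sperner's lemma. Journal of Combinatorial Theory 1, 1966.
10. J. Edmonds. Optimum branchings. Journal of Research of the National Bureau of Standards 71B, 1967.
11. E. Sperner. Ein Satz über Untermengen einer endlichen Menge. Mathematische Zeitschrift 27, 1928.
12. K. Chatterjee, L. de Alfaro, T. A. Henzinger. The complexity of stochastic Rabin and Streett games. ICALP 2005.

## A The Lower Bound (Proof of Theorem 1)

For an $\ell$-element set $J$, let $\pi_J$ be the path through the deal to $c_{0,0}$ whose second index increases exactly at the positions $j\in J$. It is possible exactly in the environments of $J$.

*The MEMDP is winning.* Under $\mathsf{go}$, the deal either reaches $\top$ or follows some $\pi_J$, where $J$ contains the true environment. In the second case, keep exactly $J$ in every check and try the members of $J$ cyclically. This never leads to $\bot$, and every $\ell$ rounds reach $\top$ with probability $\frac12$.

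*General FSCs.* Fix a winning FSC and a memory state $q$. Let $U$ be the set of environments in which $c_{0,0}$ is reached with memory $q$ with positive probability. We claim that $|U|\le\ell$.

Suppose that $|U|>\ell$. Start the FSC in $c_{0,0}$ with memory $q$, in a copy of the check where dropping an index never leads to $\bot$. Fix a run of positive probability up to its first visit to $h$ or $\bot$.

- If the run drops some $j\in U$, then the run up to this action is possible in environment $j$, where it leads to $\bot$.
- Otherwise the whole run is possible in every environment of $U$. It cannot reach $h$, since it would then have kept more than $\ell$ indices. So it ends in $\bot$.

Both cases contradict winning, which proves the claim.

A winning FSC plays $\mathsf{go}$ along $\pi_J$. Choose a memory state $q_J$ that has positive probability after $\pi_J$. Given the path, the distribution of the memory does not depend on the environment. Hence the set $U$ of $q_J$ contains $J$, and by the claim it equals $J$. The $\binom k\ell=W_k$ states $q_J$ are therefore distinct.

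*Deterministic FSCs.* Fix a winning deterministic FSC. We extend $\pi_J$, round by round, to an infinite path $\rho_J$ that follows the FSC and whose finite prefixes are possible in all environments of $J$.

Suppose that such a prefix ends in $c_{0,0}$. The FSC avoids $\bot$ in every environment of $J$. So it drops no member of $J$ and keeps exactly $\ell$ indices, which means that it keeps exactly $J$. It then reaches $h$ and plays a try. We let this try return to $c_{0,0}$, which is possible in every environment.

For every $i\in J$, the action $\mathsf{try}_i$ occurs on $\rho_J$. Otherwise, in environment $i$, the prefix $\pi_J$ would continue along $\rho_J$ with probability one and miss the target. Let $q_{J,i}$ be the memory state at $h$ at such an occurrence.

Started in $h$ with memory $q_{J,i}$, the FSC plays $\mathsf{try}_i$. If this try fails and no drop leads to $\bot$, it then keeps exactly $J$. Thus $q_{J,i}$ determines both $i$ and $J$, and there are at least $\ell\binom k\ell=D_k$ memory states. ∎

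## B Proofs for Section 4

### B.1 Proof of Lemma 1

Item 2 follows from the definition of $\mathsf{Up}$. Item 3 holds because $\mathsf{Up}$ is monotone in $J$ and every pair below a winning pair is winning.

Let $\sigma$ win from $\langle s,J\rangle\in V_i$. Consider a finite path from $s$ that has positive probability under $\sigma$ in some environment of $J$, and let $J'$ be the result of updating $J$ along it. The path has positive probability in every environment of $J'$. Since targets are absorbing, deleting a finite prefix does not change whether a run reaches $T$. So the continuation of $\sigma$ wins from the last state of the path in all environments of $J'$.

All pairs met in this way are therefore winning, and all actions that $\sigma$ plays with positive probability along such paths are safe. This gives item 1. For item 4, take a path that reaches $T$ and has positive probability under $\sigma$ in environment $i$. ∎

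### B.2 Proof of Lemma 2

A *mode at $s$* is a tuple $(i,v)$, where $v\in F_i$ has state $s$. We number the modes at each state separately and store only the number. This suffices because $\alpha$ reads the current state and $\delta$ reads both the old and the new state. The initial mode is $(1,\langle s_\iota,[k]\rangle)$.

Let $v=\langle s,J\rangle\in F_i$ with $s\notin T$. Fix the first edge $v\to v^+$ of a shortest path in $G_i[F_i]$ from $v$ to a target, together with a step $(a,s')$ that witnesses this edge. In mode $(i,v)$, the controller plays $a$ and observes a state $s''$.

- If $s''=s'$, the next mode is $(i,v^+)$.
- Otherwise the current *phase* ends. Let $Y=\mathsf{Up}(J,s,a,s'')$, and let $j$ be the first member of $Y$ in the order $i+1,\dots,k,1,\dots,i$. The next mode is $(j,m)$, for a fixed $m\in M_j$ above $\langle s'',Y\rangle$.

The behaviour in all remaining cases is arbitrary.

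Let $e$ be the true environment. By induction, the stored belief contains $e$ until a target is reached. In particular $e\in Y$. Since $a$ is safe, $\langle s'',Y\rangle$ is winning, so $m$ exists.

Let $L=\max_i|F_i|$, and let $\eta$ be the least positive transition probability. Within $L$ steps, every phase ends or reaches a target. Since $e\in Y$, the index never skips $e$ in the cyclic order. So among any $k$ consecutive phases, one has index $e$. Whatever the past, such a phase follows its shortest path to a target with probability at least $\eta^L$. Hence a target is reached almost surely. ∎

### B.3 Proof of Lemma 3

The modes are now the pairs of $F=\bigcup_iF_i$, again numbered separately for each state. The initial mode is $\langle s_\iota,[k]\rangle$. In mode $\langle s,J\rangle$, the controller plays a uniformly random safe action $a$. After observing $s'$, it moves to a uniformly random pair of $F$ above $\langle s',\mathsf{Up}(J,s,a,s')\rangle$. Such a pair exists because $F$ contains all maximal winning pairs.

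In environment $e$, the modes form a finite Markov chain, and the belief of every reachable mode contains $e$. From every reachable mode, the next mode lies in $M_e\subseteq F_e$ with positive probability. Every edge of $G_e[F_e]$ has positive probability in the chain. By completeness, a target is reachable from every reachable mode, so one is reached almost surely. ∎

## C Proofs for Section 5.2

Both rules perform an extension whenever a trap exists, so both end with a complete set. All beliefs in $F(s)$ contain $i$. To prove thinness, it therefore suffices to count the pairs of each size below a given $m\in M$. The pair $m$ is the only one of its size, and all others were added by extensions.

### C.1 Proof of Lemma 5

Let $\theta=nk^3$. Call a leader $\lambda$ *heavy* if it ever leads an SCC of weight at least $\theta$, and let $C_\lambda$ be the first such SCC.

If $C_\lambda$ is not an initial SCC, then it arose by a merger in which $\lambda$ led a heaviest old SCC. By the choice of $C_\lambda$, all old SCCs in that merger had weight less than $\theta$. So $C_\lambda$ meets no earlier SCC of weight at least $\theta$. It follows that the sets $C_\lambda$ of different heavy leaders are disjoint. By (1), the number of heavy leaders is at most
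$$|M|/\theta\le nW_{k-1}/\theta=W_{k-1}/k^3 .$$

Let $\mathcal E$ consist of the members of $F(s)$ that occur as a belief on $\tau_\lambda$ for a heavy leader $\lambda$. Let $\mathcal X=F(s)\setminus\mathcal E$. A track carries at most one belief of each size, so $|\mathcal E|\le W_{k-1}/k^2$.

Let $m\in M$ have state $s$. By Lemma 4(1), every $x\in F$ with $x<m$ was added in a trap containing $m$. Thus $x$ lies on the track of one of the successive leaders of the SCC of $m$. When this leader changes, the SCC merges with another one that is at least as heavy. The $j$-th leader therefore leads an SCC of weight at least $2^{j-1}$. So at most $1+\log\theta$ of these leaders are not heavy, and each contributes at most one belief of each size. ∎

### C.2 Proof of Lemma 6

Fix a state $s$. For an added pair $x$, let $C_x$ be the trap in which it was added, taken just before the extension. The track used starts at a pair of least size in $C_x$, so the size of $x$ is at most the rank of $C_x$.

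Call $x$ *planned* if it was added in case (b) and its size equals the rank of $C_x$. Its belief is then the belief at the start of the plan. Hence each plan yields at most one planned pair with state $s$.

Call a planned pair $x$ *repeated* if $C_x$ already contains a planned pair with the same state and size. Let $\mathcal E$ consist of the beliefs of the repeated pairs with state $s$, and let $\mathcal X=F(s)\setminus\mathcal E$.

*The family $\mathcal X$ is $2$-thin.* Let $m\in M$ have state $s$. Let $x'$ and $x$ be added pairs of equal size below $m$, with $x'$ added first. By Lemma 4, $C_x$ contains $m$ and hence $x'$. So the rank of $C_x$ equals the size of $x$. In case (a), the pairs $x$ and $x'$ would have the same belief and would coincide. Thus $x$ is planned.

Among the added pairs of one size below $m$, all but the first are therefore planned. Consequently, all but the first two are repeated.

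*The family $\mathcal E$ is small.* For an added pair $x$ with state $s$, let $\beta(x)$ be the set of pairs in $M\cap C_x$ that have state $s$. These sets are nonempty by Lemma 4(1), and any two of them are nested or disjoint. We show that repeated pairs have distinct sets $\beta(x)$, each with at least two elements.

Let $x$ be a repeated pair with state $s$ and size $r$, added along the plan $P$. By the construction of plans, $x$ is below a pair of the trap in which $P$ was created. By Lemma 4(2), that trap contains some $m_x\in M$ above $x$. Therefore:

> $(*)$ From the creation of $P$ onwards, $m_x$ and the start of $P$ lie in the same SCC.

Let $x'\in C_x$ be a planned pair with state $s$ and size $r$, added along the plan $P'$. Then $P'\ne P$, and both plans have rank $r$. Lemma 4(1) gives $C_{x'}\subseteq C_x$, so $P'$ starts in $C_x$. The rule chose $P$ in $C_x$, so $P$ is older than $P'$.

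Thus $P$ already existed when the rule chose $P'$ in $C_{x'}$, and so $P$ does not start in $C_{x'}$. By $(*)$,
$$m_x\in\beta(x)\setminus\beta(x').$$
Since $\emptyset\ne\beta(x')\subseteq\beta(x)$, we get $|\beta(x)|\ge2$.

Now suppose that a repeated pair $y$ with state $s$ was added before $x$, and that $\beta(y)=\beta(x)$. Then $C_y$ meets $C_x$, so $C_y\subseteq C_x$. Moreover, $C_y$ contains $\beta(x')$ and $m_x$. So $C_y$ meets $C_{x'}$ without being contained in it. Hence $y$ was added after $x'$, and
$$C_{x'}\subseteq C_y\subseteq C_x .$$
The first and last of these traps have rank $r$, so $C_y$ has rank $r$ as well.

The plan $P$ existed when $y$ was added, and it starts in $C_y$ by $(*)$. It is the oldest plan of rank $r$ that starts in $C_x$, and hence also the oldest one that starts in $C_y$. So $y$ was added along $P$. Then $P$ yields two planned pairs with state $s$, a contradiction.

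Finally, consider a family of distinct subsets of an $N$-element set, where $N\ge1$, that are pairwise nested or disjoint and have at least two elements each. It has at most $N-1$ members, because they are the inner nodes of a forest with $N$ leaves in which every inner node has at least two children. With (1), this gives $|\mathcal E|\le W_{k-1}$. ∎

## D Proof of Lemma 7

Implied constants depend only on $g$. By choosing $\kappa_g$ large, we may assume that $N$ is large.

Let $\mathcal X'$ consist of the members of $\mathcal X$ whose size lies in $[0.4N,0.6N]$. By Hoeffding's inequality and $2^N\le(N+1)W_N$,
$$|\mathcal X\setminus\mathcal X'|\le2e^{-N/50}\,2^N=O(N^{-g})\,W_N .$$

Choose a maximal chain of subsets of $[N]$ uniformly at random, and let $Z$ be the number of members of $\mathcal X'$ on it. A set $Y$ lies on the chain with probability $1/\binom N{|Y|}\ge1/W_N$. So $|\mathcal X'|\le W_N\,\mathbb E Z$.

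Let $Z'$ count the members $Y\in\mathcal X'$ on the chain for which the chain also contains some $X\in\mathcal X'$ with $|X|\le|Y|-g$. All members on the chain except possibly the $g$ smallest are counted, so $Z\le g+Z'$.

Condition on $Y\in\mathcal X'$ lying on the chain. A given $X\subseteq Y$ with $|Y\setminus X|=d$ then lies on it with probability $1/\binom{|Y|}d$. For $X\in\mathcal X'$ we have $d\le0.2N\le|Y|/2$, and for each $d$ there are at most $t$ such sets. So $Y$ is counted in $Z'$ with conditional probability at most
$$t\sum_{g\le d\le0.2N}\binom{|Y|}{d}^{-1}\le t\varepsilon,\qquad\text{where}\quad\varepsilon=\binom{\lceil0.4N\rceil}{g}^{-1}+N\binom{\lceil0.4N\rceil}{g+1}^{-1}=O(N^{-g}).$$

It follows that $\mathbb EZ\le g+t\varepsilon\,\mathbb EZ$. For large $\kappa_g$ we have $t\varepsilon\le\frac12$, and then $\mathbb EZ\le g(1+2t\varepsilon)$. Adding the bound on $|\mathcal X\setminus\mathcal X'|$ proves the lemma. ∎

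## E Rabin Objectives (Proof of Theorem 4)

Define winning pairs, safe actions, steps and tracks as in Section 4, now for the Rabin objective. The objective does not depend on finite prefixes, so items 1 to 3 of Lemma 1 hold with the same proof.

An *$i$-loop* is a nonempty set $H\subseteq V_i$, together with one safe action for each of its pairs, such that:

- $H$ is closed and strongly connected under the $i$-steps that use these actions, and
- the set of states occurring in $H$ is accepting.

By Lemma 1(2), all pairs of a loop have the same belief.

*The tracks.* Consider the finite MDP on $V_i$ whose actions are the safe ones and whose transitions are the $i$-steps, with the probabilities given by $p_i$. As in Appendix B.1, a policy that wins from $v\in V_i$ plays only safe actions. So it wins almost surely from $v$ in this MDP.

In a finite MDP, a Rabin objective that can be won almost surely can be won almost surely by a memoryless deterministic policy [12]. Any bottom SCC reachable from $v$ under such a policy is an $i$-loop. Let $\tau_v$ be a track from $v$ that visits all pairs of this loop.

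Lemmas 4 to 6 use only items 1 to 3 of Lemma 1 and the fact that $\tau_v$ starts in $v$. So we obtain sets $F_i$ that satisfy the size bounds in the proof of Theorem 2. By completeness, every pair of $F_i$ has a path in $G_i[F_i]$ to an $i$-loop contained in $F_i$. Enumerate these loops in a fixed order.

*The controller.* We use the modes of Appendix B.2. Consider a mode $(i,v)$.

- If $v$ lies in none of the enumerated $i$-loops, the controller acts as before, now following a shortest path to their union.
- Otherwise, it plays the action of the first loop that contains $v$. If the observed transition is possible in environment $i$, it keeps the index $i$ and moves to the result of this step. If not, it ends the phase as before.

*Correctness.* Let $e$ be the true environment. The stored belief always contains $e$. A phase with index $e$ reaches a loop with probability at least $\eta^L$, and then it never ends. So almost surely there is a last phase, with some index $i$.

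This phase reaches the union of the enumerated $i$-loops and stays there. The position of the loop in use never increases in the enumeration, so eventually a single loop $H$ is used. The steps of $H$ preserve a belief that contains $e$. Hence each of them has positive probability in environment $e$.

In a finite Markov chain, almost surely every successor of a state visited infinitely often is also visited infinitely often. We apply this to the chain of modes in environment $e$. The pairs visited infinitely often form a nonempty subset of $H$ that is closed under the steps of $H$. By strong connectivity, this subset is $H$, whose set of states is accepting. ∎

## F State-Reading Controllers (Proof of Theorem 5)

*Upper bound.* Take the FSC of Theorem 2(a) and use the memory $Q\times S$, whose second component stores the current state. The memory $(q,s)$ determines the action that was played, so the update needs to read only $s'$. The size is $O(nD_k)$.

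*Lower bound.* Take the witness of Theorem 1 for $k-2$ environments, with $\ell=\lceil(k-2)/2\rceil$. Add two environments $\star_0$ and $\star_1$. In both, each branching of the deal has probabilities $\frac12$, dropping an index never leads to $\bot$, and every try returns to $c_{0,0}$.

Between $c_{k-2,\ell}$ and $h$, insert a line of $2^b$ states $w_x$, one for each $x\in\{0,1\}^b$. Also add states $z_{j,0}$ and $z_{j,1}$ for $j\in[b]$. The new transitions are as follows.

- In the old environments, $\mathsf{go}$ leads from $w_x$ to the next state of the line, or to $h$ at its end.
- In $\star_\gamma$, it does so with probability $\frac12$. Otherwise it leads to $z_{j,\,x_j\oplus\gamma}$ for a uniformly random $j\in[b]$.
- From the states $z_{j,0}$ and $z_{j,1}$, action $\mathsf{keep}$ leads to $\top$ in $\star_0$, and $\mathsf{drop}$ leads to $\top$ in $\star_1$.

All other moves from the new states lead to $\bot$.

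This MEMDP is winning. Follow the policy of Appendix A and play $\mathsf{go}$ on the line. In $\star_\gamma$, the run almost surely reaches $\top$ or jumps off the line. The jump reveals $\gamma$, and the next action wins.

Fix a winning state-reading FSC and define the paths $\rho_J$ as in Appendix A. Their finite prefixes are also possible in $\star_0$ and $\star_1$. For fixed $x$, the memory state at $w_x$ in a round of $\rho_J$ that ends with $\mathsf{try}_i$ determines $J$ and $i$, as before. So at least $D_{k-2}$ memory states occur at $w_x$ on these paths.

Suppose that one memory state occurs on these paths at both $w_x$ and $w_{x'}$, where $x_j\ne x'_j$. Then $z_{j,x_j}$ is reached from $w_x$ in $\star_0$ and from $w_{x'}$ in $\star_1$. The update reads only the new state, so the FSC has the same memory and plays the same action in both cases. It therefore loses in one of them, a contradiction.

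The size is thus at least $2^bD_{k-2}$. The MEMDP has $O(k^2)+2^b+2b$ states. Choose $b$ with $n/8<2^b\le n/4$. For a suitable constant $c$ and $n\ge ck^2$, there are at most $n$ states, and $2^bD_{k-2}=\Omega(n\sqrt k\,2^k)$. ∎
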